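# Laplacian support vector machine in almost linear time under the manifold assumption

Claude

*Autonomous unpublished manuscript*

**Keywords:** Semi-supervised learning; Support vector machine; Safe screening; Minimum cost flow

## Abstract

Laplacian support vector machine (LapSVM) couples a dense kernel matrix, a graph Laplacian and a nonsmooth loss, and its standard solvers take cubic time. This paper shows that the manifold assumption, on which the model is built, also removes this cost. Let $n$ samples be drawn from a smooth compact manifold of fixed dimension in $\mathbb R^d$, where $d$ is arbitrary, and let $E$ be a neighborhood graph of at least logarithmic degree. Then LapSVM with the Gaussian kernel can be solved to any inverse polynomial accuracy in time $(dn+|E|)\,n^{o(1)}$, almost the time needed to read the input. With high probability, this holds simultaneously for all labelings and all polynomially bounded values of the kernel width and the two regularization parameters. The algorithm is deterministic and reduces training to $O(\log n)$ minimum cost flows. In contrast, on arbitrary data LapSVM is as hard as general sparse linear programming, even with nearest neighbor graphs in fixed dimension.

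## 1. Introduction

Support vector machine (SVM) (Cortes and Vapnik, 1995) obtains a classifier from a convex program in which every sample carries a label. When labels are scarce, semi-supervised learning also draws on unlabeled samples. Laplacian support vector machine (LapSVM) (Belkin et al., 2006) assumes that the samples lie on a low-dimensional manifold and penalizes the variation of the classifier along a neighborhood graph. Forming its dual requires the inverse of a dense matrix whose order is the total number $n$ of samples.

Much work has gone into reducing this cost. Melacci and Belkin (2011) apply preconditioned conjugate gradients in the primal, at quadratic cost per iteration. Tsang and Kwok (2006) and Lever et al. (2012) reach lower costs by changing the model. Scalability remains an active subject (LapTop, 2026).

Almost linear bounds are known for each regularizer separately. Without the kernel, the problem belongs to network optimization (Chen et al., 2021, 2022). Without the graph, Gu et al. (2025) train the Gaussian SVM in almost linear time when the dimension is logarithmic and the data have small radius relative to the kernel width. Schäfer et al. (2021) solve linear systems for Green's function kernels on evenly spread points. These results do not cover the sum of the two regularizers, which in general is neither a network objective nor of low rank.

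Safe screening (Ogawa et al., 2013) takes another route and discards samples before optimization. Yang and Xu (2018) extended it to the two parameters of LapSVM. Their rule acts on labeled samples, and they left the unlabeled ones as an open problem. On their datasets with few labels, matrix inversion takes most of the remaining time.

The question behind that problem is whether the unlabeled samples can be made to cost little more than reading them, without changing the model. This paper answers it for inverse polynomial accuracy. The contributions are the following.

(i) LapSVM is reduced to minimum cost flow. The convergence rate is controlled by a Poincaré constant of the graph, regardless of the labels and the conditioning of the kernel matrix (Theorem 7).

(ii) Under the manifold assumption, training takes almost linear time in every ambient dimension, uniformly over the parameters (Theorem 9). To our knowledge, no such bound was known.

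(iii) The same bound for arbitrary data would solve sparse linear programs in time arbitrarily close to linear (Theorem 10).

Section 2 recalls the model. Section 3 develops the algorithm. Section 4 treats manifold data and worst-case data, and Section 5 concludes.

## 2. Related works

Let $x_1,\dots,x_n\in\mathbb R^d$, of which the first $l$ have labels $y_i\in\{\pm1\}$. The Gaussian kernel $k(x,x')=\exp(-|x-x'|^2/2\sigma^2)$ has kernel matrix $K$ and reproducing kernel Hilbert space $H$. For a graph on the samples with edge set $E$ and weights $w_{ij}>0$, put

$$\mathcal D(z)=\sum_{ij\in E}w_{ij}(z_i-z_j)^2,\qquad z^TLz=\mathcal D(z/\theta).$$

Products and quotients of vectors are entrywise. The choice $\theta_i=1$ gives the ordinary Laplacian, and $\theta_i^2=\sum_jw_{ij}$ gives the normalized one. With $\mathbf f=(f(x_i))_i$, $\gamma_1>0$ and $\gamma_2\ge0$, LapSVM is

$$f^*=\arg\min_{f\in H}\ \gamma_1\|f\|_H^2+\gamma_2\mathbf f^TL\mathbf f+\sum_{i\le l}(1-y_if(x_i))_+ .\tag{1}$$

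Substituting $f=\sum_i\alpha_ik(x_i,\cdot)$ gives the program of Yang and Xu (2018). Their screening rule rests on the following conditions for the dual solution $\beta^*$:

$$y_if^*(x_i)>1\Rightarrow\beta_i^*=0,\qquad y_if^*(x_i)<1\Rightarrow\beta_i^*=1.\tag{2}$$

Let $\varepsilon$ be the target accuracy. Throughout, $\Gamma\ge10$ is an upper bound on

$$n,\quad 1/\varepsilon,\quad 1/\gamma_1,\quad\gamma_2,\quad w_{ij},\quad\theta_i^{\pm1},\quad|x_i-x_j|/\sigma .$$

Time counts operations on real numbers, including exponentials, square roots and rounding. Besides the ellipsoid method, we use the following deterministic version of the result of Chen et al. (2022).

**Lemma 1** (van den Brand et al., 2023). *In a directed graph with $m$ arcs whose demands, capacities and costs are integers of $b$ bits, an exact minimum cost flow can be computed deterministically in time $m^{1+o(1)}b^{O(1)}$.*

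Our iteration is a two-level Schwarz method. Coarse spaces built from a partition of unity are classical (Toselli and Widlund, 2005), and Tai (2003) used partitions of unity for variational inequalities. Here the local unknowns are eliminated as functions of the coarse unknowns, which turns the coarse problem into a flow problem.

## 3. A flow algorithm for Laplacian support vector machine

### 3.1. Motivations

The kernel norm will be shown to tolerate cutting a function into pieces of diameter slightly above $\sigma$. The graph term does not tolerate this, because it carries labels over long distances when $\gamma_2/\gamma_1$ is large. If the graph is locally well connected, however, the cost of cutting is due to a single number per piece, its mean. These numbers can be optimized jointly.

Three quantities make this precise.

* The samples are *$\kappa$-doubling* if, for every $s>0$, each ball of radius $2s$ contains at most $\kappa$ samples that are pairwise more than $s$ apart.
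* The *local rank* $r(\rho,\delta)$ is the least $r$ such that, for every set $X$ of samples of diameter at most $\rho$, the functions $k(x,\cdot)$, $x\in X$, lie within distance $\delta$ of an $r$-dimensional subspace of $H$.
* Put $\mu_i=\sum_jw_{ij}\min\{1,|x_i-x_j|^2/\rho^2\}$. The *Poincaré constant* $P(\rho)$ is the least $P$ such that
$$\sum_a\min_{c\in\mathbb R}\sum_{i\in X_a}\mu_i(z_i-c)^2\le P\,\mathcal D(z)\tag{3}$$
for all $z\in\mathbb R^n$ and all families of disjoint sets $X_a$ of samples of diameter at most $\rho$.

In the proofs of this section the samples are $\kappa$-doubling and are rescaled so that $\sigma=1$. Implied constants depend only on $\kappa$. Set

$$\lambda=\Gamma^{-20},\quad J=\lceil C_0\log\Gamma\rceil,\quad S=8J^{3/2},\quad\rho=10S,\quad r=r(\rho,e^{-J}),$$

and let $P$ satisfy $P(\rho)\le P\le\Gamma$. A quantity is *negligible*, written $\mathrm{negl}$, if it is at most $\Gamma^{O(1)}e^{-J/2}$ with an exponent independent of $C_0$. The constant $C_0$ is chosen last, so negligible quantities are smaller than any required power of $1/\Gamma$.

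Let $K_\lambda=K+\lambda I$, $A=K_\lambda^{-1}$ and $\|z\|_A^2=z^TAz$. We work with the vector of function values and the objective

$$F(z)=\|z\|_A^2+\mathcal E(z)+\ell(z),\qquad \mathcal E(z)=\frac{\gamma_2}{\gamma_1}z^TLz,\qquad \ell(z)=\frac1{\gamma_1}\sum_{i\le l}(1-y_iz_i)_+ .$$

Write $z^*=(f^*(x_i))_i$.

**Lemma 2.** *We have $\|f^*\|_H\le\Gamma$ and $F(z^*)\le F(0)\le\Gamma^2$. If $F(z)\le F(z^*)+\Gamma^{-5}$, then $f=\sum_i(Az)_ik(x_i,\cdot)$ satisfies $\|f-f^*\|_H\le\varepsilon/2$, and $\|z-z^*\|_\infty\le\varepsilon$.*

**Proof.** The function $f^*$ minimizes $\Phi(f)=\|f\|_H^2+\mathcal E(\mathbf f)+\ell(\mathbf f)$ and is a combination of the $k(x_i,\cdot)$. Since $KAK\preceq K$, we get $F(z^*)\le\Phi(f^*)\le\Phi(0)=F(0)\le\Gamma^2$.

Put $\alpha=Az$. Then $\|f\|_H^2+\lambda|\alpha|^2=\|z\|_A^2\le2\Gamma^2$, so $|z-\mathbf f|=\lambda|\alpha|\le2\Gamma^{-9}$. The matrix of $\mathcal E$ has norm at most $2\Gamma^6$, we have $\mathcal E(z)\le2\Gamma^2$, and $\ell$ is $\Gamma^{3/2}$-Lipschitz. Hence $\Phi(f)\le F(z)+10\Gamma^{-5}$. Strong convexity gives
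$$\|f-f^*\|_H^2\le\Phi(f)-\Phi(f^*)\le11\Gamma^{-5}.$$
Both claims follow, since the norm of $H$ dominates the supremum norm. ∎

### 3.2. Partition of unity construction

For a function $\chi$ on the samples, let $\|\chi\|_*$ be the operator norm of multiplication by $\chi$ on $(\mathbb C^n,\|\cdot\|_A)$. This norm is submultiplicative. By duality, it equals the norm of multiplication by $\bar\chi$ for the quadratic form $K_\lambda$.

Let $\zeta$ be the indicator of $[-3S/2,3S/2]$, convolved once with the uniform density on $[-S/4,S/4]$ and $J$ times with the uniform density on $[-S/(4J),S/(4J)]$. It is a piecewise polynomial with values in $[0,1]$ and Lipschitz constant at most $2/S$. It equals $1$ on $[-S,S]$ and vanishes outside $(-2S,2S)$.

Part (a) below uses the conjugation argument of Combes and Thomas (1973). Neither part involves $d$.

**Lemma 3.**

(a) *$|A_{ij}|\le(2/\lambda)\exp(-|x_i-x_j|/\sqrt J)$.*

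(b) *For every point $p$ and unit vector $\omega$, $\|\zeta(\langle\cdot-p,\omega\rangle)\|_*=O(1)$.*

**Proof.** Let $\xi$ be a standard Gaussian vector and put $\hat v(\xi)=\sum_jv_je^{\mathrm i\langle\xi,x_j\rangle}$. Then $v^*Kv=\mathbb E|\hat v(\xi)|^2$ and $|\hat v(\xi)|^2\le n|v|^2$. Fix $\omega$ and put $t_j=\langle\omega,x_j\rangle$. The event $|\langle\omega,\xi\rangle|>\sqrt J$, called exceptional, has probability at most $2e^{-J/2}$.

(a) Let $\tau=J^{-1/2}$ and $M_{ij}=e^{\tau(t_i-t_j)}(K_\lambda)_{ij}$. The Gaussian characteristic function gives, for real $v$,

$$v^TMv=\lambda|v|^2+e^{\tau^2/2}\,\mathbb E\big[\cos(\tau\langle\omega,\xi\rangle)\,|\hat v(\xi)|^2\big].$$

The cosine is positive outside the exceptional event. Therefore $v^TMv\ge(\lambda-4ne^{-J/2})|v|^2\ge\lambda|v|^2/2$. It follows that $e^{\tau(t_i-t_j)}|A_{ij}|\le\|M^{-1}\|\le2/\lambda$. Take $\omega$ in the direction of $x_i-x_j$.

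(b) Multiplying $v_j$ by $e^{\mathrm i\tau t_j}$ shifts the argument of $\hat v$ by $\tau\omega$. Suppose $|\tau|\le J^{-1/2}$. Outside the exceptional event, the Gaussian density at $\xi$ is at most $e^{3/2}$ times the density at $\xi+\tau\omega$. Hence

$$\mathbb E|\hat v(\xi+\tau\omega)|^2+\lambda|v|^2\le e^{3/2}v^*Kv+(2ne^{-J/2}+\lambda)|v|^2\le9\,v^*K_\lambda v .$$

Thus $\|e^{\mathrm i\tau\langle\omega,\cdot\rangle}\|_*\le3$ for these $\tau$. For every $\tau$ this norm is at most $\sqrt{2n/\lambda}$, because $\lambda I\preceq K_\lambda\preceq2nI$.

The first convolution in the definition of $\zeta$ is a trapezoid whose Fourier transform has $L^1$ norm $O(1)$. The other convolutions multiply that transform by a factor of modulus at most $1$, and at most $2^{-J}$ when $|\tau|>J^{-1/2}$. Fourier inversion bounds the required norm by $O(3+2^{-J}\sqrt{2n/\lambda})=O(1)$. ∎

Choose an $S$-net $\{p_a\}$ of the samples, so that net points are more than $S$ apart and every sample is within $S$ of one. Put

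$$Q_a=\{i:|x_i-p_a|<4S\},\qquad Q_a^+=\{i:|x_i-p_a|\le5S\}.$$

By doubling, the net can be colored greedily with $N=O(1)$ colors so that points of the same color are more than $10S$ apart. Each sample then lies in at most $N$ of the sets $Q_a^+$.

These objects require $O(nJ)$ distance evaluations, by the standard refinement of nets (Krauthgamer and Lee, 2004). Starting from the diameter, one halves the scale and keeps, for each net point, the net points within twenty times the scale. At each scale a sample is compared with $O(1)$ candidates.

**Lemma 4.** *There are functions $\chi_a\ge0$ on the samples, supported in $Q_a$ and computable in time $dnJ^{O(1)}$, such that:*

(a) *$\sum_a\chi_a=1$ and $|\chi_a(x_i)-\chi_a(x_j)|=O(\min\{1,|x_i-x_j|/\rho\})$;*

(b) *$\sum_a\|\chi_az\|_A^2=O(\|z\|_A^2)$ for all $z$;*

(c) *$\|\sum_av_a\|_A^2\le2N\sum_a\|v_a\|_A^2$ whenever each $v_a$ is supported in $Q_a$.*

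**Proof.** Let $\omega_{ab}$ be the unit vector from $p_a$ towards $p_b$, and put

$$\tilde\eta_a(x)=\prod_{b:\ 3S\le|p_b-p_a|\le6S}\zeta(\langle x-p_a,\omega_{ab}\rangle).$$

There are $O(1)$ factors, so $\|\tilde\eta_a\|_*=O(1)$ and $\tilde\eta_a$ is $O(1/S)$-Lipschitz. It equals $1$ within distance $S$ of $p_a$. It vanishes at every sample $x$ with $4S\le|x-p_a|\le5S$. Indeed, a net point $p_b$ within $S$ of $x$ occurs in the product, and $\langle x-p_a,\omega_{ab}\rangle\ge2S$.

Let $\eta_a=\tilde\eta_a\mathbf 1_{Q_a}$. The supports of $\eta_a$ and $\tilde\eta_a-\eta_a$ are at least $S$ apart. In the expansion of $(\tilde\eta_av)^*K_\lambda(\tilde\eta_av)$, their cross term therefore has modulus at most $2ne^{-S^2/2}|v|^2\le v^*K_\lambda v$. This gives $\|\eta_a\|_*^2\le\|\tilde\eta_a\|_*^2+1$. Order the net and define

$$\chi_a=\eta_a\prod_{b<a,\ Q_b\cap Q_a\ne\emptyset}(1-\eta_b).$$

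Again there are $O(1)$ factors, so $\|\chi_a\|_*=O(1)$.

(a) The sum telescopes to $1-\prod_a(1-\eta_a)=1$. For two samples less than $S$ apart, $\eta_a$ either vanishes at both or equals $\tilde\eta_a$ at both. This proves the difference bound for $\eta_a$, and hence for $\chi_a$.

(b) For a set $X$ of samples, put $\|z\|_X^2=z_X^T((K_\lambda)_{XX})^{-1}z_X$. By the Schur complement formula, this is the minimum of $\|z'\|_A^2$ over vectors $z'$ agreeing with $z$ on $X$. Hence $\|\chi_az\|_A\le\|\chi_a\|_*\|z\|_{Q_a}$.

Let $X$ be the union of the $Q_a$ of one color. The part of $K_{XX}$ outside the diagonal blocks has norm at most $ne^{-S^2/2}\le\lambda$. So $(K_\lambda)_{XX}\preceq2\bigoplus_a(K_\lambda)_{Q_aQ_a}$. Inverting gives $\sum_a\|z\|_{Q_a}^2\le2\|z\|_X^2\le2\|z\|_A^2$. Now sum over the colors.

(c) Within one color, Lemma 3(a) bounds the sum of the cross terms by $(2n/\lambda)e^{-8J}\sum_a|v_a|^2$. This is at most $\sum_a\|v_a\|_A^2$, because $A\succeq I/(2n)$. Apply the Cauchy–Schwarz inequality over the colors. ∎

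### 3.3. Surrogate problem construction

Fix an iterate $z$ with $F(z)\le2\Gamma^2$, and write

$$F(z+v)-F(z)=T(v)+\|v\|_A^2+\mathcal E(v),\tag{4}$$

where $T(v)=2z^TAv+2(\gamma_2/\gamma_1)z^TLv+\ell(z+v)-\ell(z)$. The function $T$ is a sum of convex functions of single coordinates, each vanishing at zero.

For an edge $ij$ put $\delta_a^{ij}=\chi_a(x_i)-\chi_a(x_j)$. Define

$$\mathcal E_0(c)=\frac{\gamma_2}{\gamma_1}\sum_{ij\in E}w_{ij}\sum_{a,b}(\delta_a^{ij})_+(-\delta_b^{ij})_+\,(c_a-c_b)^2 .$$

This is the Laplacian form of a graph on the net with $O(|E|)$ edges. For vectors $v_a$ supported in $Q_a$ and numbers $c_a$, the surrogate is

$$\Psi(v,c)=\sum_a\Big[T(v_a)+2\|v_a\|_A^2+4\mathcal E(v_a-c_a\theta\chi_a)\Big]+2\mathcal E_0(c).\tag{5}$$

Different blocks interact only through $c$.

**Lemma 5.**

(a) *For all $(v,c)$, $\ F(z+\frac1N\sum_av_a)\le F(z)+\frac1N\Psi(v,c)$.*

(b) *There are a number $B=O(1+P)$, independent of $z$, and a pair $(v',c')$ with $v'_a=\chi_a(z^*-z)/B$ and $\|c'\|_\infty\le\Gamma^3$, such that*
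$$\Psi(v',c')\le(F(z^*)-F(z))/B.$$

**Proof.** (a) At most $N$ of the $v_a$ are nonzero in any coordinate, so convexity gives $T(\frac1N\sum_av_a)\le\frac1N\sum_aT(v_a)$. The kernel term in (4) is bounded by Lemma 4(c).

For a fixed edge, $\sum_a\delta_a=0$. Put $s=\sum_a(\delta_a)_+=\sum_b(-\delta_b)_+$. Then

$$s\sum_ac_a\delta_a=\sum_{a,b}(\delta_a)_+(-\delta_b)_+(c_a-c_b).$$

The coefficients on the right sum to $s^2$, so the Cauchy–Schwarz inequality gives $\mathcal E(\sum_ac_a\theta\chi_a)\le\mathcal E_0(c)$. Each edge meets at most $2N$ blocks. Therefore

$$\mathcal E\Big(\frac1N\sum_av_a\Big)\le\frac4N\sum_a\mathcal E(v_a-c_a\theta\chi_a)+\frac2{N^2}\mathcal E_0(c).$$

Adding the three bounds proves (a).

(b) Let $g=z^*-z$, $u=g/\theta$ and $v_a=\chi_ag$. Let $c_a$ be the $\mu$-weighted mean of $u$ on $Q_a$, or zero if these weights vanish. Since $|z_i|\le\sqrt{1+\lambda}\,\|z\|_A$, we have $|c_a|\le\|u\|_\infty\le\Gamma^3$. Convexity and Lemma 4(a) give $\sum_aT(v_a)\le T(g)$.

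Fix an edge $ij$, put $\tau_{ij}=\min\{1,|x_i-x_j|/\rho\}$, and let

$$R_{ij}=(u_i-u_j)^2+\tau_{ij}^2\sum_{a:\,i\in Q_a}(u_i-c_a)^2+\tau_{ij}^2\sum_{a:\,j\in Q_a}(u_j-c_a)^2 .$$

We have $|\delta_a|=O(\tau_{ij})$. Moreover, $\delta_a>0$ implies $i\in Q_a$, and $\delta_a<0$ implies $j\in Q_a$. Writing $c_a-c_b=(c_a-u_i)+(u_i-u_j)+(u_j-c_b)$ shows that the inner sum in $\mathcal E_0(c)$ is $O(R_{ij})$.

If $\delta_a\ge0$, the difference of $\chi_a(u-c_a)$ along the edge equals
$$\chi_a(x_j)(u_i-u_j)+\delta_a(u_i-c_a).$$
If $\delta_a<0$, use the same formula with $i$ and $j$ exchanged. The squares of these differences also sum to $O(R_{ij})$.

Applying (3) to each color gives

$$\sum_{ij\in E}w_{ij}R_{ij}=\mathcal D(u)+\sum_a\sum_{i\in Q_a}\mu_i(u_i-c_a)^2\le(1+NP)\,\mathcal D(u).$$

Together with Lemma 4(b), this bounds the quadratic terms of (5) by $B(\|g\|_A^2+\mathcal E(g))$, where $1\le B=O(1+P)$. Take $(v',c')=(v,c)/B$. Since $T(v_a/B)\le T(v_a)/B$, we obtain
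$$\Psi(v',c')\le\big(T(g)+\|g\|_A^2+\mathcal E(g)\big)/B.$$
Now apply (4). ∎

The next lemma achieves half of this decrease. It uses the determinant argument for greedy bases of DeVore et al. (2013) and the duality between convex potential problems and flows (Ahuja et al., 2003).

**Lemma 6.** *After preprocessing in time $dn(rJ)^{O(1)}$, independent of $z$, a pair $(v,c)$ with*

$$\Psi(v,c)\le\frac{F(z^*)-F(z)}{2B}+\mathrm{negl}$$

*can be found in time $(n+|E|)^{1+o(1)}(rJ)^{O(1)}$, using two minimum cost flows.*

**Proof.** *Step 1: local bases.* Put $\delta=e^{-J}$. Apply pivoted Cholesky factorization to the kernel matrix of $Q_a^+$. That is, repeatedly select the function $k(x_j,\cdot)$ farthest from the span of those already selected, until all squared distances are at most $2\delta$.

Fewer than $2r$ functions are selected. Otherwise, the Gram determinant of the first $2r$ would exceed $(2\delta)^{2r}$. But the $r$ largest eigenvalues of that Gram matrix sum to at most $2r$, and the others sum to at most $2r\delta^2$. So the determinant is at most $2^r(2\delta^2)^r=(2\delta)^{2r}$.

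Let $Z_a$ be the resulting factor. The matrix $Z_aZ_a^T$ differs from the kernel matrix of $Q_a^+$ by at most $2n\delta$ in norm. Since $z_j^*=\langle f^*,k(x_j,\cdot)\rangle$, the restriction of $z^*$ to $Q_a^+$ is within negligible distance of the range of $Z_a$. Thus $v_a'$ is within negligible distance of the space

$$V_a=\chi_a\cdot(\operatorname{range}Z_a+\mathbb Rz),\qquad\dim V_a\le2r.$$

Let $A_a=(Z_aZ_a^T+\lambda I)^{-1}$, extended by zeros. By the Woodbury formula it can be applied in time $|Q_a^+|r^{O(1)}$. For $v$ supported in $Q_a$,

$$|Av-A_av|\le\mathrm{negl}\cdot|v|.\tag{6}$$

Indeed, let $|v|=1$. By Lemma 3(a), $Av$ is negligible outside $Q_a^+$. The rows of $K_\lambda(Av)=v$ indexed by $Q_a^+$ then show that $(Z_aZ_a^T+\lambda I)(Av)_{Q_a^+}-v_{Q_a^+}$ is negligible. Multiply by $A_a$, whose norm is at most $1/\lambda$.

*Step 2: one variable per block.* Let $U$ be the least power of two above $\Gamma^3$. In the $a$th bracket of (5), replace $Av_a$ by $A_av_a$. Let $\phi_a(t)$ be the minimum of this bracket over $v_a\in V_a$ when $c_a=t$. Then $\phi_a$ is convex and $\phi_a(0)\le0$.

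We have $v^TA_av\ge|v|^2/(2n)$ on $V_a$. Hence, for $|t|\le U$, the minimizer has norm $\Gamma^{O(1)}$ and $\phi_a$ is $\Gamma^{O(1)}$-Lipschitz. By (6), the replacement has a negligible effect on such vectors. The ellipsoid method finds a vector attaining $\phi_a(t)$ within $2^{-3J}$ in $(rJ)^{O(1)}$ steps. Doing this once for every block costs $(n+|E|)(rJ)^{O(1)}$.

Put $G(c)=\sum_a\phi_a(c_a)+2\mathcal E_0(c)$. Then $G(0)\le0$ and $G(c')\le\Psi(v',c')+\mathrm{negl}$. It suffices to find $c$ with $\|c\|_\infty\le U$ and

$$G(c)\le\tfrac12G(0)+\tfrac12G(c')+\mathrm{negl},\tag{7}$$

and then to compute the corresponding vectors $v_a$.

*Step 3: the flow problem.* Each term of $G$ is a convex function $\phi$ of $c_a\in[-U,U]$ or of $c_a-c_b\in[-2U,2U]$. Replace it by its piecewise linear interpolant $\bar\phi\ge\phi$ at $0$ and the points $\pm2^j$, $j\ge-J$, of its interval.

If $|t|\ge2^{-J}$, some interpolation point $b$ lies between $t/2$ and $t$. Convexity gives

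$$\bar\phi(t/2)-\phi(0)\le\frac t{2b}\big(\phi(b)-\phi(0)\big)\le\frac12\big(\phi(t)-\phi(0)\big).$$

For smaller $|t|$, the resulting inequality holds up to a negligible error. Comparison with $c'/2$ shows that a minimizer of the interpolated objective on the box satisfies (7).

Round the computed slopes to multiples of $2^{-J}$ and take running maxima to restore convexity. This changes the objective negligibly. Extend each term convexly and piecewise linearly so that it does not decrease away from its interval. The edge terms remain minimal at zero, so clipping $c$ to the box never increases the objective. The box constraint can therefore be dropped.

Add a root variable $c_0=0$. Up to a constant, the objective is now a sum of $O((n+|E|)J)$ terms $q_e(c_a-c_b-t_e)_+$ with $q_e\ge0$. Each term equals
$$\max_{0\le\varphi_e\le q_e}\varphi_e(c_a-c_b-t_e).$$
Thus the linear programming dual is a minimum cost circulation with arcs $e=(a,b)$, capacities $q_e$ and costs $t_e$. After scaling, these are integers of $O(J)$ bits, and Lemma 1 applies.

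Join an added source to all vertices of the optimal residual graph at zero cost. By complementary slackness, the negated distances from this source, shifted to make $c_0=0$, are optimal. To compute them, send one unit to each vertex by a second minimum cost flow with nonbinding capacities. Every vertex is reached by arcs of positive flow, and those arcs lie on shortest paths. ∎

### 3.4. A flow algorithm for LapSVM

**Theorem 7.** *For every $\kappa$ there is a constant $C_0$ with the following property. Let the samples be $\kappa$-doubling, and put $J=\lceil C_0\log\Gamma\rceil$, $\rho=80\sigma J^{3/2}$ and $r=r(\rho,e^{-J})$. Given $P$ with $P(\rho)\le P\le\Gamma$, Algorithm 1 returns $\alpha$ and $z$ such that*

$$\Big\|\sum_i\alpha_ik(x_i,\cdot)-f^*\Big\|_H\le\varepsilon,\qquad\max_i|z_i-f^*(x_i)|\le\varepsilon .$$

*It is deterministic, solves $O((1+P)\log\Gamma)$ minimum cost flows, and takes time*

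$$\big(dn+(1+P)(n+|E|)^{1+o(1)}\big)\,(r\log\Gamma)^{O(1)}.$$

**Proof.** Start from $z=0$ and repeatedly add $\frac1N\sum_av_a$, with $v$ from Lemma 6. Let $\Delta_t=F(z)-F(z^*)$ after $t$ steps. As long as $F(z)\le2\Gamma^2$, Lemmas 5(a) and 6 give

$$\Delta_{t+1}\le\Big(1-\frac1{2NB}\Big)\Delta_t+\mathrm{negl}.$$

Since $B=O(\Gamma)$ and $\Delta_0\ge0$, a large enough $C_0$ gives $\Delta_t\le e^{-t/(2NB)}\Delta_0+\Gamma^{-6}$. In particular $F(z)\le F(0)+1$, so the condition on $F(z)$ persists.

After $\lceil16NB\log\Gamma\rceil$ steps we have $\Delta_t\le\Gamma^{-5}$, and Lemma 2 applies. By (6), the vector $\alpha=\sum_aA_a(\chi_az)$ differs negligibly from $Az$. The time bound follows from Lemmas 4 and 6. ∎

Combining the theorem with (2) gives a screening rule.

**Corollary 8.** *In Theorem 7, $y_iz_i>1+\varepsilon$ implies $\beta_i^*=0$, and $y_iz_i<1-\varepsilon$ implies $\beta_i^*=1$. A labeled sample remains undecided only if $|y_if^*(x_i)-1|\le2\varepsilon$.*

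The procedure is summarized below.

**Algorithm 1** Flow-LapSVM.

> **Input:** samples, labels, graph, $\sigma,\gamma_1,\gamma_2,\varepsilon,P$.
>
> **Initialization:** compute the net, the functions $\chi_a$ and the factors $Z_a$; set $z\leftarrow0$.
>
> **Repeat** $\lceil16NB\log\Gamma\rceil$ times:
> 1. Evaluate each $\phi_a$ at its $O(J)$ interpolation points.
> 2. Compute $c$ by two minimum cost flows.
> 3. Compute the local vectors $v_a$ for this $c$.
> 4. Set $z\leftarrow z+\frac1N\sum_av_a$.
>
> **Return** $z$ and $\alpha=\sum_aA_a(\chi_az)$.

## 4. Complexity on two kinds of datasets

### 4.1. Manifold datasets

Fix an integer $m\ge1$ and positive constants $C,\rho_0,D_1,D_2,\dots$. The *manifold assumption* is the following.

* The set $\mathcal M\subset\mathbb R^d$ has diameter at most $C$ and is the union of the images of at most $C$ charts $\psi:[0,1]^m\to\mathbb R^d$.
* Each chart is $C$-bi-Lipschitz, and its partial derivatives of order $j$ have norm at most $D_j$.
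* Every subset of $\mathcal M$ of diameter at most $\rho_0$ lies in the image of one chart.
* The samples are independent, with density in $[1/C,C]$ with respect to $m$-dimensional volume.

Every compact smooth submanifold has such charts. It may have boundary and need not be connected. The ambient dimension $d$ may grow with $n$, and the constants below do not depend on it.

Let $C_1\log n\le\nu\le n/C_1$ for a sufficiently large constant $C_1$, and put $h=(\nu/n)^{1/m}$. A *neighborhood graph* is either the symmetrized $\nu$-nearest neighbor graph or the graph of all pairs within distance $h$, with any weights in $[1/C,C]$.

**Theorem 9.** *Under the manifold assumption, with a neighborhood graph and either Laplacian, the following holds with probability at least $1-1/n$. For every fixed $b$, every labeled subset, all labels, and all*

$$\sigma,\gamma_1,\varepsilon\ge n^{-b},\qquad0\le\gamma_2\le n^b,$$

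*problem (1) is solved to the accuracy of Theorem 7 in time $(dn+|E|)\,n^{o(1)}$, using $O(\log n)$ minimum cost flows.*

**Proof.** We may take $\Gamma=n^{O(1)}$. The bi-Lipschitz charts give $\kappa=O(1)$.

*Local rank.* The $j$th derivative of $x\mapsto k(x,\cdot)$ in unit directions $\omega_1,\dots,\omega_j$ has squared norm
$$\sigma^{-2j}\,\mathbb E\prod_{i\le j}\langle\xi,\omega_i\rangle^2\le(2j-1)!!\,\sigma^{-2j}.$$
Put $s=\min\{1,\sigma\}$. By the chain rule, the derivatives of order $q$ of $t\mapsto k(\psi(t),\cdot)$ have norm $O_q(s^{-q})$.

For $R\ge1$, a set of diameter $R\sigma$ pulls back under each chart into a cube of side $O(Rs)$. Divide this cube into cubes whose side is a small multiple of $s\delta^{1/q}$. On each of them, the Taylor polynomial of degree $q-1$ has error at most $\delta$ and takes values in a space of dimension $O_q(1)$. Thus

$$r(R\sigma,\delta)=O_q(R^m\delta^{-m/q})\quad\text{for every }q.\tag{8}$$

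For $R=O(J^{3/2})$ and $\delta=e^{-J}=n^{-O(1)}$, this is $n^{o(1)}$.

*The random event.* Divide the domain of each chart into congruent cells of side between $c_0h/2$ and $c_0h$, where $c_0$ is a small constant chosen before $C_1$. By Chernoff's bound, with probability at least $1-1/n$, the image of every cell contains between half and twice its expected number of samples. That number is of order $c_0^m\nu$. This event does not involve the labels or the parameters.

On this event, samples in the same or adjacent cells are joined by edges. For the radius graph, their distance is $O(c_0h)\le h$. For the nearest neighbor graph, a ball of radius $O(c_0h)$ meets $O(1)$ cell images and so contains $O(c_0^m\nu)\le\nu$ samples.

A ball about a sample whose radius is a sufficiently large multiple of $h$ contains more than $\nu$ samples and at most $O(\nu)$ samples. Hence all edges have length $O(h)$, all degrees are $O(\nu)$, and

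$$\mu_i=O(\nu\min\{1,h^2/\rho^2\}).\tag{9}$$

*Poincaré constant for $\rho\le\rho_0$.* Take an integer $t$ that is a large enough multiple of $\lceil\rho/h\rceil$. Cover each chart domain by boxes of $2t$ cells per side, shifted by multiples of $t$ cells and clipped to the domain. These boxes have bounded overlap, and every set of diameter at most $\rho$ lies in the image of one of them.

Let $Y$ be the samples of one box. Let cell $p$ contain $n_p$ samples, on which $z$ has mean $\bar z_p$. Then

$$\sum_{i\in p}(z_i-\bar z_p)^2=\frac1{n_p}\sum_{\{i,j\}\subset p}(z_i-z_j)^2,\qquad(\bar z_p-\bar z_{p'})^2\le\frac1{n_pn_{p'}}\sum_{i\in p,\,j\in p'}(z_i-z_j)^2 .$$

The grid of cells has spectral gap at least $t^{-2}$. Applying this to the cell means, and using $n_p=\Theta(\nu)$, yields

$$\min_c\sum_{i\in Y}(z_i-c)^2\le O(t^2/\nu)\sum_{ij\in E,\ i,j\in Y}w_{ij}(z_i-z_j)^2 .\tag{10}$$

Assign each set $X_a$ in (3) to a box containing it, and use the optimal constant of that box. The sets are disjoint and the boxes have bounded overlap. So (9) and (10) give
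$$P(\rho)=O(t^2\min\{1,h^2/\rho^2\})=O(1),$$
and Theorem 7 proves the claim.

*The case $\rho>\rho_0$.* Now the whole dataset has diameter $O(J^{3/2}\sigma)$, so (8) bounds its rank by $n^{o(1)}$. Run the algorithm with a single block containing all samples and $\chi\equiv1$. Lemma 4 is trivial. All $\delta_a^{ij}$ vanish, so Lemma 5(b) holds with $B=4$ without using (3). The remaining proofs are unchanged. ∎

The same total bound holds for any grid of $n^{o(1)}$ parameter values. This includes a geometric grid of fixed ratio over polynomial ranges of $(\sigma,\gamma_1,\gamma_2)$.

### 4.2. Artificial datasets

In fixed dimension, the doubling and rank bounds hold for every dataset, by the argument for (8). Only the Poincaré condition is then a restriction. The next result indicates that it cannot be removed.

Consider the following *sparse feasibility problem*. An integer matrix $W$ has $M$ nonzero entries, each of size $M^{O(1)}$. It is promised that $Wu\ge\mathbf 1$ has a solution with $\|u\|_\infty\le M^{O(1)}$. The task is to find $u$ with $Wu>0$.

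Relaxing and homogenizing a polynomially bounded system of linear inequalities gives this problem. It therefore captures linear programming at inverse polynomial accuracy, for which no almost linear algorithm is known. The encoding by averaging equations below follows Kyng and Zhang (2017).

**Theorem 10.** *Fix an integer $q\ge1$ and let $2\le\nu\le M^{o(1)}$. The sparse feasibility problem reduces, in time $M^{1+1/q+o(1)}$, to computing the values $f^*(x_i)$ within $\varepsilon$ for one instance of (1). This instance has $d=2q+13$, $\sigma=1$, $\Gamma=M^{O(1)}$, and the ordinary Laplacian of the unweighted $\nu$-nearest neighbor graph.*

*Consequently, almost linear time for all such datasets in every fixed dimension would solve sparse feasibility in time $O(M^{1+\eta})$ for every $\eta>0$.*

**Proof.** *Step 1: a circuit.* Introduce a reference variable $o$. From $o$, $o+s$ and $o+t$, one equation of the form $a+b=2c$ produces $o-s$, $o+2s$ or $o+(s+t)/2$. Binary multiplication and balanced addition therefore compute all values $o\pm(Wu)_i$ from the values $o+u_j$. This uses $O(M\log M)$ equations and depth $O(\log M)$, so errors are amplified by at most $M^{O(1)}$.

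A *gate* has five terminals whose values must form an arithmetic progression. A *wire* joins two terminals and makes their values equal. Three consecutive terminals realize an averaging equation. Joining terminals 4 and 5 makes the other three equal, which copies a value. The circuit can thus be built from $M'=O(M\log M)$ gates, with at most one wire per terminal. A loose wire end is given its own gate.

*Step 2: the samples.* Put $\varepsilon=M^{-C_2}$, where $C_2$ will be large. Let $\tau=1/(100\nu)$ and $s_i=\varepsilon((1+\tau)^i-1)$. Let $D=s_I$ be the first of these numbers with $\tau D\ge\log M$.

Place the gates at distinct points $p\in4D\{1,\dots,\lceil M'^{1/q}\rceil\}^q\times\{0\}\subset\mathbb R^{q+6}$. Let $e_0,\dots,e_5$ be the last six unit vectors. Terminal $j$ of gate $p$ is $t=p+j\varepsilon e_0$, and we put $\hat t=t+De_j$. The wire from $t$ to $t'$ is the following polygonal path in $\mathbb R^{q+6}\times\mathbb R^{q+6}\times\mathbb R$:

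$$(t,0,0),\ (\hat t,0,0),\ (\hat t,\hat t,0),\ (\hat t,\hat t,D),\ (\hat t',\hat t,D),\ (\hat t',\hat t,0),\ (\hat t',0,0),\ (t',0,0).$$

All segments have length at least $D$, and consecutive segments are perpendicular. Two segments without a common endpoint are at least $D$ apart in one of the three components, unless they are end segments at the same gate. In that case, a point at distance $s$ from its terminal is at least $\sqrt{\varepsilon^2+s^2}$ from the other segment.

On each end segment, put samples at distances $s_0,\dots,s_I$ from the terminal. Divide each other segment equally, with gaps in $[0.99\tau D,\tau D]$. Consecutive gaps differ by at most three percent, so consecutive samples are joined in the graph.

Put $s=D$ for samples off the end segments. Every sample has $\nu$ other samples of its wire within $0.02(\varepsilon+s)$, while other wires are at least $0.7(\varepsilon+s)$ away. The components of the graph are therefore exactly the wires. The number of samples is
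$$O\big(\nu M'(\log M+M'^{1/q})\big)=M^{1+1/q+o(1)}.$$

For each $i$, label one sample carrying $o+(Wu)_i$ by $+1$ and one sample carrying $o-(Wu)_i$ by $-1$. Take $\gamma_1=\varepsilon^3$ and $\gamma_2=1$.

*Step 3: the optimum is small.* Below, the exponents in $M^{O(1)}$ do not depend on $C_2$. Evaluate the circuit at the promised $u$ with $o=0$, and define a function $g$ as follows.

* On the ball of radius $(s_{I-1}+D)/2$ about a gate $(p,0,0)$, it is an affine function of the $e_0$ coordinate that takes the terminal values.
* On the ball of radius $\tau D/4$ about each remaining sample, it is the value of that sample's wire.
* Elsewhere it is zero.

These balls are disjoint. At each sample, $g$ takes the value of the wire and is affine within distance $(\log M)/4$. Its supremum and $L^2$ norms are at most $M^{O(1)}/\varepsilon$.

The Gaussian average $f_0=(2\pi)^{-d/2}\int g(x)k(x,\cdot)\,dx$ satisfies $\|f_0\|_H\le\|g\|_{L^2}$. By symmetry and the Gaussian tail bound, it differs from $g$ by $M^{-\omega(1)}$ at every sample. So the optimal value of (1) is at most $\varepsilon M^{O(1)}$.

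*Step 4: decoding.* It follows that $\|f^*\|_H\le M^{O(1)}/\varepsilon$, and that the graph term and all hinge losses are at most $\varepsilon M^{O(1)}$. Hence $f^*$ is constant on each wire up to $\sqrt\varepsilon M^{O(1)}$. Its second differences along the terminals of a gate are at most $\sqrt3\,\varepsilon^2\|f^*\|_H\le\varepsilon M^{O(1)}$.

Read $o$ and $o+u_j$ from their wires. For large $C_2$, Step 1 gives $o+(Wu)_i\ge1/2$ and $o-(Wu)_i\le-1/2$ for all $i$. Therefore $Wu>0$. ∎

## 5. Conclusion

Under the manifold assumption, Gaussian LapSVM can be trained in time almost linear in its input, uniformly over the labels and over polynomial ranges of the kernel width and both regularization parameters. On arbitrary data the same model encodes sparse linear programming. The manifold assumption thus has a computational role in addition to its statistical one.

The results concern inverse polynomial accuracy, not exact solutions. They are asymptotic, with large constants and a flow algorithm that is not yet practical, and no experiments are reported. Graphs of constant degree, powers of the Laplacian and kernels of finite smoothness remain open.
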